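\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{assumption}[lemma]{\sc Assumption}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newenvironment{myproof}{\noindent{\bf Proof:\ }}{\hfill\rule{5pt}{5pt}\par\medskip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Exact Convergence Rates for Stochastic Sensor Scheduling\\ with Polyhedral Rate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a continuous-time Markov chain on $n$ states whose jump rates are affine in a control with quadratic cost and polyhedral constraints. Farokhi and Johansson solved this problem for a sensor scheduling chain, assuming that a Riccati-type equation has a solution and that the resulting rates are nonnegative. With one correction term in that equation, neither assumption is needed on a finite horizon, and strong connectivity suffices on the infinite horizon. Our main result determines how fast the solution for horizon $T$ approaches a stationary one. If the data are time invariant and the stationary equation is solvable, then, for every terminal cost, the errors in the value function and in the optimal feedback either decay exponentially or have exact order $T^{-1/(2^d-1)}$ for an integer $1\le d\le n-1$. The bound $n-1$ is attained for every $n$. For the scheduling chain, the possible rates are exponential, $T^{-1}$, and $T^{-1/3}$. When its jump rates are controlled individually and are only required to be nonnegative, we reduce the infinite-horizon problem to one scalar equation and determine exactly when the original assumptions hold.
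\end{abstract}

\section{Introduction}
\subsection{Motivation}
When many control loops share one communication channel, a scheduler has to decide when each sensor may transmit. Farokhi and Johansson~\cite{FJ} proposed to generate the transmission times with a controlled Markov chain that has an idle state and one state per sensor. Their policy balances a price on transmissions against the effort of changing the jump rates. If a sensor is expensive enough, the best decision is to switch it off, whereas their formula asks for a negative rate. A complete solution must therefore allow rates to reach zero. The optimal chain may then have several recurrent classes, and it is no longer clear how long the horizon must be before a stationary policy describes the optimal behavior. This paper determines all the possible convergence rates.

\subsection{Related Studies}
Theorem~2.1 and Corollary~2.2 of~\cite{FJ}, which extend a result of Brockett~\cite{Br}, give the optimal policy on finite and infinite horizons. Both assume that a nonlinear equation is solvable and that the closed-loop matrix is an infinitesimal generator. Characterizing the failure of the latter condition is left open there. The two horizons are related in~\cite{FJ} only for a terminal cost that already solves the stationary equation.

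The closest general theory is due to Gu\'eant and Manziuk~\cite{GM}. They solve the finite-horizon and stationary equations for controlled chains on connected graphs. They also prove long-horizon convergence when the Hamiltonians are strictly increasing in each coordinate, a condition that fails for individually controlled rates with quadratic cost. Akian and Gaubert~\cite[Theorem~1.1]{AG} prove asymptotic periodicity for discrete-time dynamic programming operators with a solvable stationary equation, without strict monotonicity and without a rate.

Geometric convergence of value iteration, whenever it converges, is classical for finite action sets~\cite{SF}. Exponential estimates are also available when the jump rates are bounded away from zero; see, e.g.,~\cite{CZ}. Recent studies of multichain problems bound the Bellman residual and the policy loss of value iteration and its variants~\cite{LR,ZC}. For robust problems with semialgebraic uncertainty, examples of arbitrarily slow algebraic convergence of gain estimates appear in~\cite[Proposition~G.3]{WA}. We are not aware of an earlier classification of the exact rates for quadratic costs.

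Our proof borrows the successive reduction behind the error bounds with exponent $2^{-d}$ of Wang and Pang~\cite{WP} and Sturm~\cite{St}. Our extremal example uses the repeated squaring familiar from that literature. Deriving an upper bound on a convergence rate from such an inequality is a standard argument of \L{}ojasiewicz type; see~\cite{DLW} for alternating projections. Matching lower bounds for that method are known for particular families of sets~\cite{OSW}. Here we obtain a matching lower bound along every trajectory that does not converge exponentially.

\subsection{Main Contributions}
We allow any finite transition graph, any affine dependence of the rates on the control, and any polyhedral control constraints that keep the rates nonnegative. We first remove the two hypotheses of~\cite{FJ}, assuming strong connectivity in the infinite-horizon case. This step is standard dynamic programming in the spirit of~\cite{GM}, and we include it for completeness.

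The main result is Theorem~\ref{tho:main}. For time-invariant data with a solvable stationary equation, the value function (after its linear growth is removed) and the optimal feedback converge either exponentially or with one of the exact orders
$$
T^{-1},\quad T^{-1/3},\quad T^{-1/7},\quad\dots,\quad T^{-1/(2^{n-1}-1)}.
$$
No irreducibility of the optimal chain or uniqueness of the stationary solution is required. Theorem~\ref{tho:sharp} shows that the slowest order is attained for every $n$.

For the chain in~\cite{FJ}, the possible rates are exactly exponential, $T^{-1}$, and $T^{-1/3}$ (Corollary~\ref{cor:star}). For individually controlled nonnegative rates, as used in all the examples of~\cite{FJ}, Theorem~\ref{tho:star} answers the question about the generator condition on the infinite horizon.

\subsection{Paper Outline}
Section~\ref{sec:model} derives the optimal policies, and Section~\ref{sec:rates} classifies their convergence rates. Section~\ref{sec:star} treats the scheduling chain. Numerical illustrations and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:con}.

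\subsection{Notation}
We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $a_+=\max\{a,0\}$. Vector inequalities are entrywise. On $\R^n$, both $\|\cdot\|$ and $\dist$ refer to the maximum norm. For controls, $|\cdot|$ is the Euclidean norm and $\Pi_\U$ is the Euclidean projection onto $\U$. A \emph{rate matrix} has nonnegative off-diagonal entries and zero row sums. The relation $f\asymp g$ means that $f/g$ lies between two positive constants for all large arguments. Constants $C>0$ may change between lines and may depend on all the data, including the terminal cost, but not on time.

We use Hoffman's bound~\cite{Ho} in the following form. For every matrix $W$ there is a $C$ such that $\dist(z,\{\zeta: W\zeta\ge0\})\le C\|(-Wz)_+\|$ for all $z$.

\section{Stochastic Sensor Scheduling with Constraints}\label{sec:model}
\subsection{Controlled Continuous-Time Markov Chains}
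Let $n\ge2$. As in~\cite{Br,FJ}, the state $x(t)\in\{e_1,\dots,e_n\}$ obeys
$$
\mathrm{d}x(t)=\sum_{l=1}^m G_l\,x(t^-)\,\mathrm{d}N_l(t),\qquad \mu(t)=\mu_0+\alpha u(t).
$$
Each $G_l$ has the form $(e_j-e_i)e_i^\top$, the counter $N_l$ has intensity $\mu_l(t)$, and $\alpha\in\R^{m\times m}$. Put $A=\sum_l\mu_{l,0}G_l$ and $B_l=\sum_{l'}\alpha_{l'l}G_{l'}$. The rate from $i$ to $j$ is
$$
q_{ij}(u)=e_j^\top\Big(A+\sum_l u_lB_l\Big)e_i,\qquad \sum_jq_{ij}(u)=0 .
$$
In state $i$, the control must lie in a nonempty closed convex polyhedron $\U_i$ on which $q_{ij}\ge0$ for all $j\ne i$. The generator condition of~\cite{FJ} corresponds to taking every $\U_i$ equal to
$$
\U^{\rm gen}=\{u: q_{ij}(u)\ge0\text{ for all } i\ne j\}.
$$
Smaller polyhedra can express, for instance, a limit on the total transmission rate.

Let $i(t)$ be the index of $x(t^-)$. A control is \emph{admissible} if it is predictable, $u(t)\in\U_{i(t)}$, and $\mathbb{E}\int_0^T|u|^2\mathrm{d}t<\infty$ for all $T$. Its cost is
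$$
V_T(u)=\mathbb{E}\Big\{\int_0^T \big(c^\top x+u^\top Sx+|u|^2\big)\,\mathrm{d}t+k_f^\top x(T)\Big\}.
$$
The finite-horizon cost in~\cite{FJ} is $V_T/T$. The average cost is $J(u)=\limsup_{T\to\infty}V_T(u)/T$.

Let $M_i$ be the matrix whose $l$-th row is $(B_le_i)^\top$, and define
$$
w_i(k)=-\tfrac12(Se_i+M_ik),\qquad \hat u_i(k)=\Pi_{\U_i}w_i(k).
$$
Here $w_i$ is the feedback of~\cite{FJ} in state $i$. Completing the square gives
\begin{equation}\label{eq:H}
\begin{split}
H_i(k,u)&:=c_i+u^\top Se_i+|u|^2+\sum_jq_{ij}(u)k_j\\
&\phantom{:}=c_i+(A^\top k)_i-|w_i(k)|^2+|u-w_i(k)|^2 .
\end{split}
\end{equation}
Hence
\begin{equation}\label{eq:F}
F_i(k):=\min_{u\in\U_i}H_i(k,u)=c_i+(A^\top k)_i-|w_i(k)|^2+|\hat u_i(k)-w_i(k)|^2 ,
\end{equation}
and the projection inequality yields
\begin{equation}\label{eq:gap}
H_i(k,u)\ge F_i(k)+|u-\hat u_i(k)|^2,\qquad u\in\U_i .
\end{equation}
Neither $F$ nor $\hat u_i$ changes when a multiple of $\one$ is added to $k$. We let $Q(k)$ be the rate matrix with entries $q_{ij}(\hat u_i(k))$. It is Lipschitz in $k$. If $c$ depends on time, then so does $F$, through an additive term that we suppress in the notation.

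\subsection{Optimal Sensor Scheduling}
We begin with a comparison principle that is used throughout the paper.

\begin{lemma}\label{lem:comp}
Let $v$ and $\tilde v$ be absolutely continuous, with $\dot v=F(v)$ and $\dot{\tilde v}\le F(\tilde v)$. Then $\min_i(v_i-\tilde v_i)$ is nondecreasing. In particular, the distance between two solutions is nonincreasing. If $c$ is constant, then $\ddot v=Q(v)\dot v$, $\max_i\dot v_i$ is nonincreasing, and $\min_i\dot v_i$ is nondecreasing.
\end{lemma}

\begin{myproof}
The gradient of $|w-\Pi_\U w|^2$ is $2(w-\Pi_\U w)$, so~\eqref{eq:F} shows that $F$ has Jacobian $Q(k)$. Thus $F(k)-F(\tilde k)=R(k-\tilde k)$, where $R=\int_0^1Q(\tilde k+s(k-\tilde k))\,\mathrm{d}s$ is a rate matrix. It follows that $y=v-\tilde v$ satisfies $\dot y\ge R(t)y$. The transition matrices of a linear system whose coefficient is a rate matrix are stochastic. This proves the first claim, and the last ones follow by applying the same fact to $\ddot v=Q(v)\dot v$.
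\end{myproof}

\begin{theorem}\label{tho:finite}
For every $T>0$, $k_f\in\R^n$, and integrable $c:[0,T]\to\R^n$, the equation $\dot k=-F(k)$, $k(T)=k_f$, has a unique solution on $[0,T]$. Every admissible control satisfies
$$
V_T(u)\ge k(0)^\top\mathbb{E}\{x(0)\}+\mathbb{E}\int_0^T|u(t)-\hat u_{i(t)}(k(t))|^2\,\mathrm{d}t ,
$$
with equality for $u(t)=\hat u_{i(t)}(k(t))$. This feedback is therefore the unique optimal control, up to null sets.
\end{theorem}

\begin{myproof}
The map $F$ is locally Lipschitz, and $F(k)=F(0)+Rk$ for a rate matrix $R$. Hence $\|k(t)\|\le\|k_f\|+\int_t^T\|F(0)\|\,\mathrm{d}s$, which excludes finite escape time. For any absolutely continuous $k(\cdot)$, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\begin{split}
V_T(u)={}&k(0)^\top\mathbb{E}\{x(0)\}+(k_f-k(T))^\top\mathbb{E}\{x(T)\}\\
&+\mathbb{E}\int_0^T\big(\dot k_{i(t)}(t)+H_{i(t)}(k(t),u(t))\big)\,\mathrm{d}t .
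\end{split}
\end{equation}
Insert the solution and use~\eqref{eq:gap}. The proposed feedback is bounded and hence admissible.
\end{myproof}

With $\U_i=\U^{\rm gen}$, the hypotheses of~\cite[Theorem~2.1]{FJ} say precisely that the last term in~\eqref{eq:F} vanishes along this solution. The two policies then coincide.

From now on, $c$ is constant. We call $j\ne i$ a \emph{successor} of $i$ if $q_{ij}$ is not identically zero on $\U_i$. The stationary equation is
\begin{equation}\label{eq:erg}
F(h)=\varrho\one,\qquad (h,\varrho)\in\R^n\times\R .
\end{equation}

\begin{assumption}\label{asm}
The directed graph joining each state to its successors is strongly connected.
\end{assumption}

This assumption concerns the available controls only. The optimal control may still switch off any of the edges.

\begin{corollary}\label{cor:inf}
Under Assumption~\ref{asm}, equation~\eqref{eq:erg} has a solution. Whenever $(h,\varrho)$ solves~\eqref{eq:erg}, the feedback $\hat u_{i(t)}(h)$ minimizes $J$, and the minimum is $\varrho$.
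\end{corollary}

\begin{myproof}
We use the vanishing discount method, as in~\cite{GM}. For $\epsilon>0$, the arguments above show that the flow of $\dot k=F(k)-\epsilon k$ is global and contracts distances by $e^{-\epsilon t}$. It therefore has an equilibrium $k^\epsilon$. Evaluating $\epsilon k^\epsilon=F(0)+Rk^\epsilon$ at the largest and smallest entries of $k^\epsilon$ gives $\epsilon\|k^\epsilon\|\le\|F(0)\|$.

By averaging controls, choose $\bar u_i\in\U_i$ such that $\bar Q=(q_{ij}(\bar u_i))$ is irreducible. Since $(\bar Qk^\epsilon)_i\ge\epsilon k^\epsilon_i-H_i(0,\bar u_i)$, the vectors $\bar Qk^\epsilon$ are bounded below. They are orthogonal to the positive stationary distribution of $\bar Q$, so they are bounded. As $\ker\bar Q=\R\one$, the vectors $k^\epsilon-k^\epsilon_n\one$ are bounded too. Any limit point of $(k^\epsilon-k^\epsilon_n\one,\epsilon k_n^\epsilon)$ as $\epsilon\to0$ solves~\eqref{eq:erg}. Optimality follows from~\eqref{eq:gap} and~\eqref{eq:dynkin} with $k\equiv h$.
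\end{myproof}

\section{Exact Convergence Rates}\label{sec:rates}
Throughout this section, we assume only that~\eqref{eq:erg} is solvable. Let
$$
\dot v=F(v),\qquad v(0)=k_f .
$$
By Theorem~\ref{tho:finite}, $v_i(T)$ is the optimal cost from state $i$ when the remaining time is $T$, and $\hat u_i(v(T))$ is the optimal action. Subtracting $\varrho\one$ from $c$ subtracts $\varrho T\one$ from $v(T)$ and leaves the policies unchanged. In the lemmas and proofs of this section, we therefore take $\varrho=0$.

\subsection{Convergence Analysis: Local Dynamics}
The first lemma is a continuous-time counterpart of the convergence result in~\cite{AG}. We give a direct proof.

\begin{lemma}\label{lem:conv}
The limit $h=\lim_{t\to\infty}v(t)$ exists, and $F(h)=0$.
\end{lemma}

\begin{myproof}
Comparison with an equilibrium shows that $v$ is bounded. Let $h$ be a limit point, and let $\bar v$ be the solution starting from $h$. It is a limit of time shifts of $v$. Thus it is bounded, and $\max_i\dot{\bar v}_i$ is identically equal to $b=\lim_{t\to\infty}\max_i\dot v_i(t)$.

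The vector $y=b\one-\dot{\bar v}\ge0$ satisfies $\dot y=Q(\bar v)y$, so $\dot y_i\ge-Cy_i$. An entry of $y$ that is positive once therefore stays positive. Since $y$ has a zero entry at every time, one of its entries vanishes identically. The corresponding entry of $\bar v$ has constant slope $b$, so $b=0$. The same argument applies to $\min_i\dot v_i$, and hence $F(h)=0$. Finally, $\|v(t)-h\|$ is nonincreasing and tends to zero along a subsequence.
\end{myproof}

We fix this $h$ and write $Q=Q(h)$ and $u_i^*=\hat u_i(h)$. Near $h$, the second-order expansion of $F$ is exact. This follows from a standard property of projections onto polyhedra, whose proof we include.

\begin{lemma}\label{lem:local}
There are sublinear functions $p_i:\R^n\to[0,\infty)$ such that, for all sufficiently small $z$,
\begin{equation}\label{eq:local}
F_i(h+z)=(Qz)_i-p_i(z)^2,\qquad |\hat u_i(h+z)-u_i^*|=p_i(z).
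\end{equation}
Moreover:
\\ (a) the set $\{p_i=0\}$ is described by finitely many homogeneous linear inequalities, each of which is violated at $z$ by at most $2p_i(z)$;
\\ (b) $p_i(z)=0$ if $z_j=z_i$ for all successors $j$ of $i$.
\end{lemma}

\begin{myproof}
Put $\nu=u_i^*-w_i(h)$. By~\eqref{eq:H} and $F(h)=0$,
$$
H_i(h+z,u_i^*+\omega)=(Qz)_i+\phi(\omega),\qquad \phi(\omega)=|\omega|^2+2\nu^\top\omega+\omega^\top M_iz .
$$
The cone $\mathcal T$ generated by the polyhedron $\U_i-u_i^*$ has finitely many generators $g_l$, and it agrees with that polyhedron near zero. The minimizer $\hat\omega=\hat u_i(h+z)-u_i^*$ is $O(\|z\|)$. For small $z$, convexity therefore shows that it minimizes $\phi$ over $\mathcal T$.

Write $\hat\omega=\sum_lt_lg_l$ with $t_l\ge0$. If $t_l>0$, then the derivative of $\phi$ along $g_l$ vanishes, so
$$
2\nu^\top g_l=-(2\hat\omega+M_iz)^\top g_l=O(\|z\|).
$$
The finitely many numbers $\nu^\top g_l$ do not depend on $z$, so for small $z$ this forces $\nu^\top g_l=0$. Hence $\hat\omega$ lies in the polyhedral cone $\mathcal C=\{\omega\in\mathcal T:\nu^\top\omega=0\}$. Define
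$$
p_i(z)=\max\{-\tfrac12\omega^\top M_iz:\ \omega\in\mathcal C,\ |\omega|\le1\}.
$$
On $\mathcal C$ we have $\phi(\omega)\ge(|\omega|-p_i(z))^2-p_i(z)^2$, and the value $-p_i(z)^2$ is attained. This proves~\eqref{eq:local}.

For (a), take the inequalities $g^\top M_iz\ge0$, with $g$ ranging over a finite set of unit generators of $\mathcal C$. For (b), note that
$$
\omega^\top M_iz=\sum_j\big(q_{ij}(u_i^*+\omega)-q_{ij}(u_i^*)\big)(z_j-z_i).
$$
This sum vanishes for $\omega\in\U_i-u_i^*$, and hence on $\mathcal T$.
\end{myproof}

Next, define
$$
z(t)=v(t)-h,\qquad E(t)=\|z(t)\|,\qquad r(t)=\|\dot z(t)\|,\qquad \Lambda(t)=\int_t^\infty r(s)\,\mathrm{d}s .
$$
By Lemma~\ref{lem:comp}, $E$ and $r$ are nonincreasing. Also $r\le CE$, since $F(h)=0$. Let $P=\lim_{s\to\infty}e^{Qs}$. As for every finite rate matrix, $P$ is stochastic, $PQ=QP=0$, and $e^{Qs}-P$ decays exponentially.

\begin{lemma}\label{lem:length}
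There are constants $C_1$ and $C$ such that, for all large $t$,
$$
E(t)\le\Lambda(t)\le C_1E(t),\qquad Pz(t)\ge0,\qquad \|z(t)-Pz(t)\|\le C\big(r(t)+E(t)^2\big).
$$
\end{lemma}

\begin{myproof}
By~\eqref{eq:local}, $P\dot z\le0$ for large $t$. Since $z\to0$, we get $Pz\ge0$ and $\int_t^\infty\|P\dot z\|\,\mathrm{d}s\le nE(t)$. The last claim follows from~\eqref{eq:local} and the identity $z-Pz=-\int_0^\infty(e^{Qs}-P)Qz\,\mathrm{d}s$.

The vector $y=\dot z$ satisfies $\dot y=Qy+(Q(v)-Q)y$, where $\|Q(v)-Q\|\le CE$. For $s\ge t$, variation of constants gives
$$
(I-P)y(s)=(e^{Q(s-t)}-P)y(t)+\int_t^s(e^{Q(s-\tau)}-P)\big(Q(v(\tau))-Q\big)y(\tau)\,\mathrm{d}\tau .
$$
Taking norms and integrating over $s\in[t,t']$, we obtain
$$
\int_t^{t'}r\,\mathrm{d}s\le nE(t)+Cr(t)+CE(t)\int_t^{t'}r\,\mathrm{d}s .
$$
For large $t$, the last term can be absorbed into the left side. Letting $t'\to\infty$ gives $\Lambda\le C_1E$. The inequality $E\le\Lambda$ holds because $z(t)=-\int_t^\infty\dot z\,\mathrm{d}s$.
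\end{myproof}

\subsection{Convergence Analysis: A Hierarchy of Cones}
Starting from $\I_0=\emptyset$, define for $j\ge1$
\begin{align*}
\K_j&=\{z:\ Qz\ge0,\ \ p_i(z)=0\text{ for all }i\in\I_{j-1}\},\\
\I_j&=\{i:\ (Qz)_i=0\text{ for all }z\in\K_j\}.
\end{align*}
By induction, the sets $\I_j$ increase and the polyhedral cones $\K_j$ decrease. Both sequences are eventually constant. The next lemma adapts the error-bound argument of~\cite{WP,St} to these cones.

\begin{lemma}\label{lem:eb}
Fix $j\ge0$. If $z$ is sufficiently small, $0\le\sigma\le1$, and $F(h+z)\ge-\sigma\one$, then $\dist(z,\K_{j+1})\le C\sigma^{2^{-j}}$.
\end{lemma}

\begin{myproof}
By~\eqref{eq:local}, $Qz\ge-\sigma\one$ and $p_i(z)^2\le(Qz)_i+\sigma$. For $j=0$, apply Hoffman's bound. Suppose that the claim holds for $j-1$. For $i\in\I_j$, the linear form $(Q\,\cdot)_i$ vanishes on $\K_j$, so $(Qz)_i\le C\sigma^{2^{1-j}}$. Thus $p_i(z)\le C\sigma^{2^{-j}}$. By Lemma~\ref{lem:local}(a), every inequality defining $\K_{j+1}$ is violated by at most $C\sigma^{2^{-j}}$, and Hoffman's bound applies again.
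\end{myproof}

Conversely, a small point of $\K_j$ can be corrected so that $F$ is almost nonnegative there.

\begin{lemma}\label{lem:sub}
Fix $j\ge1$. For all sufficiently small $\delta>0$ and all $\zeta\in\K_j$ with $\|\zeta\|\le2\delta$, there is a $\tilde z$ such that
$$
\|\tilde z-\zeta\|\le C\delta^2,\qquad F(h+\tilde z)\ge-C\delta^{2^j}\one .
$$
If $\K_j=\K_{j+1}$, the second inequality can be replaced by $F(h+\tilde z)\ge0$.
\end{lemma}

\begin{myproof}
For $1\le l\le j$, choose $\zeta^{(l)}\in\K_l$ with $(Q\zeta^{(l)})_i\ge1$ for all $i\notin\I_l$. Such a vector is obtained by adding one suitably scaled element of $\K_l$ for each such $i$. Choose $C_0\ge1$ with $p_i(z)\le C_0\|z\|$ for all $i$ and $z$, and set
$$
\kappa=C_0^2\Big(2+\sum_{l=1}^j\|\zeta^{(l)}\|\Big)^2,\qquad \epsilon_j=\delta,\qquad \epsilon_l=\kappa\epsilon_{l+1}^2\quad(0\le l<j).
$$
For $\kappa\delta\le1$ we have $\epsilon_0\le\dots\le\epsilon_j$ and $\kappa\epsilon_0=(\kappa\delta)^{2^j}$. Put
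$$
\tilde z=\zeta+\sum_{l=1}^{j-1}\epsilon_l\zeta^{(l)} .
$$
Then $\|\tilde z-\zeta\|\le C\delta^2$, and $Q$ maps each summand to a nonnegative vector.

Fix $i$, and let $l$ be the largest index in $\{0,\dots,j-1\}$ with $i\notin\I_l$. We claim that $p_i(\tilde z)^2\le\kappa\epsilon_{l+1}^2=\epsilon_l$. If $l=j-1$, this follows from $p_i(\tilde z)\le C_0\|\tilde z\|$. Otherwise $i\in\I_{l+1}$, so $p_i$ vanishes on $\K_{l+2}$. That cone contains $\zeta$ and every $\zeta^{(l')}$ with $l'\ge l+2$. By sublinearity, only the summands of index at most $l+1$ contribute, which proves the claim.

If $l\ge1$, then $(Q\tilde z)_i\ge\epsilon_l$, and~\eqref{eq:local} gives $F_i(h+\tilde z)\ge0$. If $l=0$, it gives $F_i(h+\tilde z)\ge-\epsilon_0$.

When $\K_j=\K_{j+1}$, take instead $\tilde z=\zeta+\kappa\delta^2\zeta^{(j)}\in\K_{j+1}$. For $i\in\I_j$, we have $p_i(\tilde z)=0$ and $(Q\tilde z)_i\ge0$. For $i\notin\I_j$, we have $p_i(\tilde z)^2\le\kappa\delta^2\le(Q\tilde z)_i$.
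\end{myproof}

Together, these lemmas produce a gap. Once the residual $r$ is much smaller than $E^{2^j}$, the trajectory is close to a subsolution that moves at speed $O(E^{2^{j+1}})$. Comparison then keeps the trajectory slow at all later scales.

\begin{lemma}\label{lem:slow}
Suppose that $E(t)>0$ for all $t$ and that $\liminf_{t\to\infty}r(t)/E(t)^{2^j}=0$ for some $j\ge0$. Then $\K_{j+1}\ne\K_{j+2}$, and
$$
E(t)\ge C^{-1}t^{-1/(2^{j+1}-1)}\qquad\text{for all large }t .
$$
\end{lemma}

\begin{myproof}
We first record a consequence of comparison. Suppose that, for some $\sigma\ge0$,
\begin{equation}\label{eq:cond}
\max_iz_i(t)=E(t),\qquad \|\tilde z-z(t)\|\le E(t)/6,\qquad F(h+\tilde z)\ge-\sigma\one .
\end{equation}
Lemma~\ref{lem:comp}, applied to $v(t+s)$ and $h+\tilde z-\sigma s\one$, gives $z(t+s)\ge\tilde z-(E(t)/6+\sigma s)\one$. Hence
\begin{equation}\label{eq:barrier}
E(t+s)\ge\tfrac23E(t)-\sigma s,\qquad s\ge0 .
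\end{equation}

Put $N=2^{j+1}$ and fix a small $\epsilon\in(0,1)$. Call $t$ \emph{slow} if $r(t)\le\epsilon E(t)^{N/2}$. By hypothesis, there are arbitrarily large slow times. Let $t$ be a sufficiently large slow time, and write $\delta=E(t)\le1$.

If $\epsilon$ was chosen small enough, two things follow. First, Lemma~\ref{lem:length} gives $\min_iz_i(t)\ge-C(\epsilon\delta+\delta^2)>-\delta$, so $\max_iz_i(t)=\delta$. Second, Lemma~\ref{lem:eb} gives a $\zeta\in\K_{j+1}$ with
$$
\|z(t)-\zeta\|\le C\epsilon^{2^{-j}}\delta\le\delta/8 .
$$
Lemma~\ref{lem:sub} now provides a $\tilde z$ satisfying~\eqref{eq:cond} with $\sigma=C_2\delta^N$, where $C_2>0$ does not depend on $t$. If $\K_{j+1}=\K_{j+2}$, we could take $\sigma=0$, and~\eqref{eq:barrier} would contradict $E\to0$. This proves the first claim.

Let $\tau(\delta)=\delta^{1-N}/(6C_2)$. By~\eqref{eq:barrier}, $E(t+\tau(\delta))\ge\delta/2$. Since $r$ is nonincreasing and $\delta$ is small,
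$$
r(t+\tau(\delta))\le\frac{\Lambda(t)}{\tau(\delta)}\le6C_1C_2\delta^N\le\epsilon(\delta/2)^{N/2}.
$$
Thus $t+\tau(\delta)$ is slow as well. Iterating gives slow times $t_l\to\infty$ with $t_{l+1}=t_l+\tau(E(t_l))$ and $E(t_{l+1})\ge E(t_l)/2$. For $s\in[t_{l+1},t_{l+2}]$, we have $s\ge\tau(E(t_l))$, and therefore
$$
E(s)\ge\tfrac14E(t_l)\ge\tfrac14(6C_2s)^{-1/(N-1)} .
$$
\end{myproof}

\subsection{Classification of the Rates}
Call a state \emph{branching} if it has at least two successors, and let $\beta$ be the number of branching states. We can now prove the main result.

\begin{theorem}\label{tho:main}
Let $c$ be constant and let~\eqref{eq:erg} be solvable, as is the case under Assumption~\ref{asm}. For every $k_f\in\R^n$, the limit $h=\lim_{T\to\infty}(v(T)-\varrho T\one)$ exists and solves~\eqref{eq:erg}. Consider the errors
\begin{gather*}
E(T)=\|v(T)-\varrho T\one-h\|,\qquad D(T)=\max_i|\hat u_i(v(T))-\hat u_i(h)|,\\
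r(T)=\|F(v(T))-\varrho\one\| .
\end{gather*}
There is an integer $d$ with $0\le d\le\min\{n-1,\beta+1\}$ such that:
\\ (a) if $d=0$, then $E$, $D$, and $r$ are $O(e^{-\gamma T})$ for some $\gamma>0$;
\\ (b) if $d\ge1$, then
$$
E(T)\asymp D(T)\asymp T\,r(T)\asymp T^{-1/(2^d-1)} .
$$
If $Q(h)$ has only one recurrent class, then $d=0$.
\end{theorem}

\begin{myproof}
The limit exists by Lemma~\ref{lem:conv}, and $D,r\le CE$. If $E$ vanishes at some time, it stays zero, and we take $d=0$. Otherwise, let $d$ be the least $j\ge0$ such that $\liminf_{t\to\infty}r/E^{2^j}>0$. Such a $j$ exists by Lemma~\ref{lem:slow}, because the cones are eventually constant.

\emph{Orders of $E$ and $r$.} By Lemma~\ref{lem:length}, $-\dot\Lambda=r\ge C^{-1}\Lambda^{2^d}$ for large $t$. For $d=0$, this gives (a). For the rest of the proof, let $d\ge1$. Integration gives $E\le\Lambda\le Ct^{-1/(2^d-1)}$, and Lemma~\ref{lem:slow} with $j=d-1$ gives the matching lower bound. The order of $r$ follows from
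$$
C^{-1}E(t)^{2^d}\le r(t)\le 2\Lambda(t/2)/t .
$$
In particular, $r=o(E)$. Lemma~\ref{lem:length} then shows that
\begin{equation}\label{eq:top}
z(t)=Pz(t)+o(E(t)),\qquad \max_iz_i(t)=E(t)\quad\text{for large }t .
\end{equation}

\emph{Order of $D$.} Let $\K_*=\{z:Qz\ge0,\ p_i(z)=0\text{ for all }i\}$. By~\eqref{eq:local}, $F(h+\tilde z)\ge0$ for every small $\tilde z\in\K_*$. For large $t$, no point of $\K_*$ lies within $E(t)/6$ of $z(t)$, since otherwise~\eqref{eq:barrier} would hold with $\sigma=0$. On the other hand,~\eqref{eq:local}, Lemma~\ref{lem:local}(a), and Hoffman's bound give $\dist(z(t),\K_*)\le C(r(t)+D(t))$. As $r=o(E)$, we conclude that $D\ge C^{-1}E$ for large $t$.

\emph{Bound on $d$.} If $Q$ had one recurrent class, then $Pz(t)$ would be a multiple of $\one$. By~\eqref{eq:top}, $\min_iz_i(t)$ would be positive for large $t$. This is impossible, because $\min_iz_i$ is nondecreasing and tends to zero. So $Q$ has at least two recurrent classes and at most $n-2$ transient states.

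Every recurrent state belongs to $\I_1$. Indeed, if $Qz\ge0$ and $\pi$ is the stationary distribution of a recurrent class, then $\pi^\top Qz=0$ forces $Qz$ to vanish on that class.

By Lemma~\ref{lem:slow} and the choice of $d$, we have $\K_j\ne\K_{j+1}$ for $1\le j\le d$. For each $2\le j\le d$, there is therefore a state $i\in\I_j\setminus\I_{j-1}$ such that $p_i$ is not identically zero on $\K_j$. These $d-1$ states are distinct and transient. If such a state $i$ had a single successor $i'$, transience would give $q_{ii'}(u_i^*)>0$. Then $i\in\I_j$ would imply $z_{i'}=z_i$ on $\K_j$, and $p_i$ would vanish there by Lemma~\ref{lem:local}(b). Hence all these states are branching, and $d-1\le\min\{n-2,\beta\}$.
\end{myproof}

The theorem also bounds the loss of receding-horizon scheduling. Suppose that the feedback $\hat u_i(v(T))$ is applied at all times. Formula~\eqref{eq:dynkin}, with $k\equiv v(T)$ and an arbitrarily long horizon, shows that its average cost is at most $\varrho+r(T)$.

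The restriction to polyhedral constraints is essential. Take two states, of which the second is absorbing and has zero cost. Let the first be left at rate $u_1$ with running cost $u_2+|u|^2$, subject to $u_1\ge0$ and $u_2\ge u_1^{1+\theta}$, where $0<\theta<1$. For $k_f=e_1$,
$$
-\dot v_1=\max_{\lambda\ge0}\big(\lambda v_1-\lambda^{1+\theta}-\lambda^2-\lambda^{2+2\theta}\big)\asymp v_1^{1+1/\theta},
$$
so $v_1(T)\asymp T^{-\theta}$.

We next show that the bound on $d$ cannot be improved. Here and in Section~\ref{sec:star}, we use the identity
\begin{equation}\label{eq:scalar}
\min_{\lambda\ge0}\{(\lambda-b)^2+\lambda\Delta\}=b^2-(b-\Delta/2)_+^2 ,
\end{equation}
in which the minimizer is $\lambda=(b-\Delta/2)_+$.

\begin{theorem}\label{tho:sharp}
Consider the path $1,\dots,n$ with one counter in each direction on every edge. Let $\alpha=I$, $c=0$, $S=0$, $\U_i=\U^{\rm gen}$, and $k_f=\one-e_1$. Let the nominal rate be one for the jumps $i\to i+1$ with $2\le i\le n-1$, and zero for all other jumps. Then $d=n-1=\beta+1$, and
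$$
E(T)\ge\tfrac34\,T^{-1/(2^{n-1}-1)}\qquad\text{for }T\ge2^{2^{n-1}-1}.
$$
\end{theorem}

\begin{myproof}
By~\eqref{eq:scalar},
\begin{equation}\label{eq:path}
\begin{gathered}
F_1(k)=-\tfrac14(k_1-k_2)_+^2,\qquad F_n(k)=-\tfrac14(k_n-k_{n-1})_+^2,\\
F_i(k)=\big[1-\big(1-\tfrac12(k_{i+1}-k_i)\big)_+^2\big]-\tfrac14(k_i-k_{i-1})_+^2,\qquad 1<i<n .
\end{gathered}
\end{equation}
Since $F(0)=0$, we have $\varrho=0$ and $v\ge0$. As $\dot v_1\le0$, also $v_1\equiv0$. The equation $F_n(h)=0$ gives $h_n\le h_{n-1}$. If $1<i<n$ and $h_{i+1}\le h_i$, then both terms of $F_i(h)$ are nonpositive, so $h_i\le h_{i-1}$. Thus $0\le h_n\le\dots\le h_1=0$, and $h=0$.

For $0<\delta\le1/2$, define $\tilde z_1=0$ and $\tilde z_i=\tilde z_{i-1}+\delta^{2^{i-2}}$. Then $\tilde z\le k_f$. Each increment is the square of the preceding one, so $F_i(\tilde z)\ge0$ for $i<n$, while $F_n(\tilde z)=-\delta^{2^{n-1}}/4$. Lemma~\ref{lem:comp} gives $v_n(T)\ge\delta-T\delta^{2^{n-1}}/4$. Choosing $\delta=T^{-1/(2^{n-1}-1)}$ proves the inequality. The only case of Theorem~\ref{tho:main} compatible with it is $d=n-1$.
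\end{myproof}

\section{Applications to the Scheduling Chain}\label{sec:star}
\subsection{System Model and Optimal Policy}
The chain in~\cite{FJ} has sensor states $1,\dots,L$ and an idle state $n=L+1$. Sensor $\ell$ is sampled at each jump $n\to\ell$, at price $\xi_\ell\ge0$, and the only jump out of $\ell$ leads back to $n$. Denote the nominal rates of these two jumps by $a_\ell=\mu_{2\ell,0}\ge0$ and $b_\ell=\mu_{2\ell-1,0}\ge0$.

In this subsection, $\alpha=I$ and $\U_i=\U^{\rm gen}$, so Assumption~\ref{asm} holds. By~\eqref{eq:scalar},
\begin{equation}\label{eq:star}
\begin{split}
F_\ell(k)&=b_\ell^2-\big(b_\ell+\tfrac12(k_\ell-k_n)\big)_+^2,\\
F_n(k)&=\sum_{\ell=1}^L\Big[a_\ell^2-\big(a_\ell-\tfrac12(\xi_\ell+k_\ell-k_n)\big)_+^2\Big].
\end{split}
\end{equation}
Define
$$
\theta_\ell=a_\ell+b_\ell-\xi_\ell/2,\qquad \overline\varrho=\min_\ell b_\ell^2,\qquad \underline\varrho=\max_\ell(b_\ell^2-\theta_\ell^2),
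$$
and, for $\sigma\le\overline\varrho$, the continuous and strictly increasing function
$$
\Phi(\sigma)=\sigma+\sum_{\ell=1}^L\Big[\Big(\theta_\ell-\sqrt{b_\ell^2-\sigma}\Big)_+^2-a_\ell^2\Big].
$$

\begin{theorem}\label{tho:star}
Consider the scheduling chain with $\alpha=I$ and $\U_i=\U^{\rm gen}$.
\\ (a) If $\Phi(\overline\varrho)>0$, then $\varrho$ is the unique zero of $\Phi$, and $d=0$ for every terminal cost. The optimal return rates, activation rates, and average sampling frequencies are, respectively,
$$
\eta_\ell=\sqrt{b_\ell^2-\varrho},\qquad \lambda_\ell=(\theta_\ell-\eta_\ell)_+,\qquad f_\ell=\frac{\lambda_\ell}{1+\sum_j\lambda_j/\eta_j}.
$$
(b) If $\Phi(\overline\varrho)\le0$, then $\varrho=\overline\varrho$. If the inequality is strict, every policy given by Corollary~\ref{cor:inf} takes only finitely many samples, almost surely.
\\ (c) The hypotheses of~\cite[Corollary~2.2]{FJ} hold if and only if
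$$
\min_\ell\theta_\ell\ge0,\qquad \underline\varrho\le\overline\varrho,\qquad \Phi(\underline\varrho)\le0\le\Phi(\overline\varrho).
$$
\end{theorem}

\begin{myproof}
In the variables $g_\ell=b_\ell+(h_\ell-h_n)/2$, the optimal rates are $\eta_\ell=(g_\ell)_+$ and $\lambda_\ell=(\theta_\ell-g_\ell)_+$. Equation~\eqref{eq:erg} becomes
\begin{equation}\label{eq:g}
\eta_\ell^2=b_\ell^2-\varrho\quad(1\le\ell\le L),\qquad \varrho+\sum_\ell(\lambda_\ell^2-a_\ell^2)=0 .
\end{equation}
A solution exists by Corollary~\ref{cor:inf}. Every solution has $\varrho\le\overline\varrho$ and $g_\ell\le\sqrt{b_\ell^2-\varrho}$, with equality in the latter when $b_\ell^2>\varrho$. Hence $\Phi(\varrho)\le0$, with equality if $\varrho<\overline\varrho$. Since $\Phi$ is strictly increasing, this determines $\varrho$ as stated in (a) and (b).

In case (a), all $\eta_\ell$ are positive. The idle state is then reachable from every state, so there is one recurrent class and $d=0$. The stationary distribution satisfies $\pi_\ell\eta_\ell=\pi_n\lambda_\ell$, and $f_\ell=\pi_n\lambda_\ell$ gives the last formula.

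If $\Phi(\overline\varrho)<0$, then~\eqref{eq:g} requires $\lambda_\ell>(\theta_\ell)_+$ for some $\ell$ with $b_\ell^2=\overline\varrho$. This state is absorbing and is entered from $n$ at a positive rate. The idle state is therefore transient, which proves (b).

The hypotheses in (c) say that~\eqref{eq:erg} has a solution with $w_i(h)\in\U^{\rm gen}$ for all $i$. Equivalently, $0\le g_\ell\le\theta_\ell$ for all $\ell$. By~\eqref{eq:g}, such a solution exists exactly when $\Phi$ has a zero $\sigma\le\overline\varrho$ with $\sqrt{b_\ell^2-\sigma}\le\theta_\ell$ for all $\ell$. This means that all $\theta_\ell$ are nonnegative and that $\Phi$ has a zero in $[\underline\varrho,\overline\varrho]$.
\end{myproof}

\subsection{Convergence Analysis: Three Possible Rates}
The structure of the scheduling chain limits the exponent, regardless of the number of sensors.

\begin{corollary}\label{cor:star}
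Consider the scheduling chain with any $L$, any $\alpha$, and any polyhedra $\U_i$ for which~\eqref{eq:erg} is solvable. Then $E$ and $D$ decay exponentially, or both have order $T^{-1}$, or both have order $T^{-1/3}$. All three cases occur with $\alpha=I$, positive nominal rates, and positive prices.
\end{corollary}

\begin{myproof}
Only the idle state can be branching, so $d\le2$. For the examples, let $\U_i=\U^{\rm gen}$ and let all nominal rates equal one.

For $L=1$ and $\xi_1=2$, we have $\Phi(\overline\varrho)=1$, so $d=0$. For $L=1$, $\xi_1=4$, and $k_f=0$, substitution into~\eqref{eq:star} shows that $v(T)=(T-2+4/(T+2),\,T)^\top$, so $d=1$.

Finally, take $L=2$, $(\xi_1,\xi_2)=(4,2)$, and $h=(0,0,2)^\top$. With the states ordered as $1,3,2$, the map $z\mapsto F(h+z)-\one$ is exactly~\eqref{eq:path} for three states. By Theorem~\ref{tho:sharp}, the terminal cost $k_f=(0,1,3)^\top$ gives $d=2$.
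\end{myproof}

\section{Numerical Example}\label{sec:num}
\subsection{Scheduling: Two Water Tanks}
The two-tank example in~\cite{FJ} has $a_1=a_2=1$, $b_1=b_2=10$, and $\xi_2=0.1$. Theorem~\ref{tho:star}(a) applies for every $\xi_1\ge0$. For $\xi_1=0.5$, it gives $\varrho\approx0.4563$ and $(f_1,f_2)\approx(0.658,0.828)$, in agreement with Table~1 of~\cite{FJ}.

For $\xi_1\ge0.1$ and $\theta_1\ge0$, we have $\Phi(\underline\varrho)=217.9025-21.9\,\theta_1$. The generator condition therefore holds up to $\xi_1\approx2.1002$ and fails beyond that value. For all higher prices, the optimal policy switches off the first sensor, with $\varrho\approx0.9998$ and $f_2\approx0.909$.

\subsection{Convergence: A Path with Six States}
Take $n=6$ in Theorem~\ref{tho:sharp}. All nominal rates and terminal costs are zero or one, and the initial error is $E(0)=1$. Nevertheless, $E(T)\asymp T^{-1/31}$, and the explicit lower bound gives $E(10^{27})>0.1$.

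\section{Conclusions}\label{sec:con}
We solved the scheduling problem of~\cite{FJ} without its generator condition, on general finite graphs with polyhedral constraints, assuming strong connectivity or solvability of the stationary equation on the infinite horizon. For time-invariant data, convergence to a stationary solution is then exponential or has exact order $T^{-1/(2^d-1)}$, with the sharp bound $d\le\min\{n-1,\beta+1\}$. The proof bounds $d$ through the cones at the limit $h$, but it gives no formula for $h$ or $d$ in terms of the terminal cost. Finding such formulas, and classifying the rates when the stationary equation has no solution, are natural next problems.

\end{document}
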